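# Trading Demonstrations for Deployments in Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline imitation learning never runs a policy in the environment, whereas online imitation learning redeploys its policy after every update. We determine, up to logarithmic factors, what is achievable between these extremes in discounted linear MDPs. Consider $m$ features, effective horizon $H$, an arbitrary expert, and $K\ge1$ deployments of polynomial size. The number of expert state-action pairs necessary and sufficient for error $\varepsilon$ is $mH/(K\varepsilon)+1/\varepsilon^2$, until $K$ reaches order $\min\{m,H\}$, where the first term disappears. No exploration or policy realizability assumption is needed. The upper bound combines two results. From $n$ demonstrations one can construct a policy within relative entropy $\widetilde O(mH/n)$ of a policy that reproduces the expert's feature expectations. Each deployment of $N$ trajectories then compensates for order $\log N$ nats of this divergence. We also show that feature matching alone cannot achieve the trade-off, even given the expert's exact feature expectations.

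## 1 Introduction

We study imitation learning (IL) under the following protocol.

1. The learner receives $n$ state-action pairs from an expert, who may be stochastic, suboptimal and arbitrarily complex.
2. In each of $K$ *deployments*, the learner commits to a policy and collects a batch of trajectories with it.
3. The learner outputs a policy, which should be nearly as good as the expert for every cost in a given class.

Viano et al. [1] asked for IL algorithms that are economical in expert data, environment samples and computation. For linear MDPs they gave two. Their online algorithm takes $K$ proximal point steps, each requiring a new deployment. Under a feature excitation assumption it converges at rate $1/K$ and needs only $\widetilde O(\varepsilon^{-2})$ expert trajectories. Their offline algorithm takes one step centered at the expert, and its demand for demonstrations grows with the feature dimension $m$.

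Later work improved both endpoints [2, 3, 4]. The range between them matters whenever a new policy must be validated before it is run, so that large batches are affordable but many deployments are not. How much of the advantage of online IL survives with few deployments, and how many deployments does a larger expert dataset save?

**Our contributions:** Let $H=1/(1-\gamma)$. We prove that the optimal number of demonstrations is

$$
n^\star(K,\varepsilon)=
\begin{cases}
\widetilde\Theta\Big(\dfrac{mH}{K\varepsilon}+\dfrac1{\varepsilon^2}\Big), & 1\le K\lesssim\min\{m,H\},\\[2mm]
\Theta\big(1/\varepsilon^2\big), & K\gtrsim\min\{m,H\},
\end{cases}
$$

where the two ranges are separated by logarithmic factors (Corollary 1). The term $1/\varepsilon^2$ is absent when the cost is known. For example, if $m\ge H$, then about $m\sqrt H/\varepsilon+1/\varepsilon^2$ demonstrations reduce the number of deployments from $H$ to $\sqrt H$. The result has three parts.

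- *Cloning without realizability.* An arbitrary expert cannot be learned in relative entropy. We show that some policy with essentially the same feature expectations can be, at the fast rate $1/n$ (Theorem 1).
- *The value of a deployment.* Starting from any reference policy, $K$ deployments of size $N$ compete with every policy at relative entropy $D$ from it, with error $O(D/(K\log N))$ (Theorem 2). This has the form of a proximal point bound with step size $\log N$, and it needs no excitation assumption.
- *Lower bounds.* No learner improves on the trade-off (Theorem 4). In particular, without further assumptions the rate $1/K$ in the number of deployments cannot be accelerated below the threshold. A learner that sees only the expert's feature expectations needs $\widetilde\Omega(\min\{m,H\})$ deployments (Theorem 5).

The deployment stage runs in polynomial time. The cloning stage is polynomial for log-linear experts, but takes time exponential in $m$ for arbitrary ones.

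**Related Literature.** Our objective is that of apprenticeship learning [5, 6]. For linear MDPs, [2, 3] removed the excitation assumption of [1]. These methods update their policy polynomially often and use the demonstrations only to estimate feature expectations. Offline, Moulin, Neu and Viano [4] handle arbitrary experts with order $m/\varepsilon^2$ samples, up to horizon and logarithmic factors.

Without demonstrations, about $H$ deployments are necessary and sufficient in episodic linear MDPs [7, 8, 9], and rare-switching arguments give bounds proportional to the dimension [10]. Our threshold $\min\{m,H\}$ is the discounted counterpart of those results. To our knowledge, no trade-off between demonstrations and deployments was known below it.

Tiapkin et al. [11] regularize reinforcement learning toward a cloned policy, assuming in the linear case that the expert is log-linear. Xu et al. [12] analyze pretraining for adversarial IL. Neither work concerns the number of deployments. Zhang and Zanette [13] design a single deployment from offline data in tabular MDPs.

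Technically, our cloning rule is a form of defensive forecasting [14] built on log-optimal portfolios [15], and its analysis uses an exponential moment argument as in [16]. The deployment stage uses known states [17], least-squares value iteration [18], and policy covers built from feature expectations [19]. Theorem 4 combines the missing-mass construction of [20] with combination locks as in [7].

## 2 Background

### 2.1 Markov Decision Processes

An MDP has a finite but arbitrarily large state space $\mathcal S$, a finite action space $\mathcal A$, a transition matrix $P$, an initial distribution $\nu_0$ and a discount factor $\gamma\in(0,1)$. Policies may be randomized and history dependent. A policy is *stationary* if it has the form $\pi(a|s)$.

The occupancy measure of $\pi$ is $\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi[s_t=s,a_t=a]$, and $\nu_\pi$ is its state marginal. One samples from it by running $\pi$ for a *geometric time*, equal to $t\ge0$ with probability $(1-\gamma)\gamma^t$.

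**Assumption 1 (Linear MDP).** There is a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^m$ with $\|\phi(s,a)\|_2\le1$. If $\Phi$ is the matrix with rows $\phi(s,a)$, then $P=\Phi M$ for an unknown matrix $M$ satisfying $\|Mf\|_2\le\sqrt m\,\|f\|_\infty$ for all $f$.

This includes the model of [1], in which $\phi(s,a)$ and the rows of $M$ are probability vectors. All our lower bounds hold in that smaller model. The feature expectation vector $\lambda_\pi=\Phi^\top\mu_\pi$ satisfies

$$\nu_\pi=(1-\gamma)\nu_0+\gamma M^\top\lambda_\pi. \tag{1}$$

For stationary policies we define the discounted relative entropy

$$D(\pi\|\pi')=H\sum_s\nu_\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big).$$

### 2.2 Imitation Learning

The cost class is $\mathcal C=\{\Phi w:w\in\mathcal W\}$, where $\mathcal W$ is a closed convex subset of the Euclidean unit ball. The usual choices are the ball and the probability simplex. The expert $\pi_E$ is any policy, and we write $\mu_E,\nu_E,\lambda_E$ for its quantities. The error of $\pi$ is

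$$d_{\mathcal C}(\pi,\pi_E)=\max_{w\in\mathcal W}\langle w,\lambda_\pi-\lambda_E\rangle.$$

As in the offline settings of [1, 4], the demonstrations are $n$ independent draws from $\mu_E$. Their average feature vector is $\widehat\lambda$, and we set $\widehat d(\pi)=\max_{w\in\mathcal W}\langle w,\lambda_\pi-\widehat\lambda\rangle$.

In a *deployment of size $N$*, the learner chooses a policy using all earlier data. It then observes $N$ independent trajectories of that policy, started from $\nu_0$ and as long as it wishes.

The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides polylogarithmic factors in $m,H,n,N,|\mathcal A|,1/\varepsilon$ and $1/\delta$. Throughout, $\varepsilon,\delta\in(0,1)$.

## 3 Cloning up to Feature Equivalence

Only $\lambda_E$ enters the objective. It therefore suffices to find a reference policy $\pi_{\rm ref}$ that is close to *some* policy with these feature expectations.

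On the expert's state distribution, the closest such policy is an exponential tilt $\pi_{\rm ref}(a|s)e^{\langle\theta,\phi(s,a)\rangle}$, normalized, or a limit of tilts. By duality, its distance from $\pi_{\rm ref}$ is the largest gain in expert log-likelihood obtainable by tilting. We construct a policy that no tilt improves by much.

Each $\theta$ acts as a bettor who stakes a fraction $\alpha$ of its wealth on its own tilt. The learner predicts so that the total wealth barely grows, whatever the expert does. For $n\ge2$, set

$$\ell=\log(n|\mathcal A|),\qquad \alpha=\frac1{\ell+2},\qquad B=\frac{\sqrt m\,H\ell}{\varepsilon}.$$

Let $\Theta$ be a $(1/n)$-net of the Euclidean ball of radius $B$, with $|\Theta|\le(1+2Bn)^m$.

> **Algorithm 1 (Defensive cloning).** Set $Q_1(\theta)=1/|\Theta|$ for $\theta\in\Theta$. For each demonstration $(s_t,a_t)$, $t=1,\dots,n$:
>
> 1. For every state $s$, let $p_t(\cdot|s)$ maximize $\sum_\theta Q_t(\theta)\log\sum_a p(a)e^{\langle\theta,\phi(s,a)\rangle}$ over distributions $p$ on $\mathcal A$.
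> 2. Set $\pi_t(a|s)=(1-\frac1n)p_t(a|s)+\frac1{n|\mathcal A|}$ and
> $$r_{t,\theta}(s,a)=\frac{e^{\langle\theta,\phi(s,a)\rangle}}{\sum_{a'}\pi_t(a'|s)e^{\langle\theta,\phi(s,a')\rangle}}.$$
> 3. Update $Q_{t+1}(\theta)=Q_t(\theta)\big(1-\alpha+\alpha\, r_{t,\theta}(s_t,a_t)\big)$.
>
> Output the stationary policy $\pi_{\rm ref}=\frac1n\sum_t\pi_t$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$ there is a stationary policy $\pi^\circ$ such that*

$$\|\lambda_{\pi^\circ}-\lambda_E\|_2\le\varepsilon\qquad\text{and}\qquad D(\pi^\circ\|\pi_{\rm ref})\le2H\kappa_n,$$

*where*

$$\kappa_n=\frac{(\ell+2)\big(2m\log(1+2Bn)+\log(4/\delta)\big)+2}{n}=\widetilde O\Big(\frac mn\Big).$$

The proof is in Appendix A. The learner does not know $\pi^\circ$. In the range of interest $H\kappa_n$ may be much larger than one, so $\pi_{\rm ref}$ itself may be a poor policy.

## 4 Imitation Learning with Few Deployments

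Each deployment starts from the states that the learner already knows how to reach, and continues with $\pi_{\rm ref}$. The region that this policy visits with non-negligible probability becomes known. Any policy that escapes the new region must therefore do something very unlikely under $\pi_{\rm ref}$. To escape $K$ successive regions, it must do so on $K$ disjoint time intervals, and its relative entropy pays for each of them.

### 4.1 Implementation

For each state, let $\pi_G(\cdot|s)$ satisfy

$$\phi(s,a)\phi(s,a)^\top\preceq2m\sum_{a'}\pi_G(a'|s)\,\phi(s,a')\phi(s,a')^\top\quad\text{for all }a. \tag{2}$$

Such an approximate Kiefer–Wolfowitz design exists and can be computed in $\mathrm{poly}(m,|\mathcal A|)$ operations [21].

For a set $\mathcal K\subseteq\mathcal S$ of known states, let $\sigma=\inf\{t:s_t\notin\mathcal K\}$. Define the stopped feature expectations and the discounted escape probability by

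$$z(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t<\sigma}\gamma^t\phi(s_t,a_t),\qquad \xi(\pi)=\mathbb E_\pi\gamma^\sigma.$$

Then $\|z(\pi)\|_2\le1$ and $\|\lambda_\pi-z(\pi)\|_2\le\xi(\pi)$. For every function $f$ on $\mathcal S$,

$$(1-\gamma)\,\mathbb E_\pi\sum_{t\le\sigma}\gamma^tf(s_t)=(1-\gamma)\langle\nu_0,f\rangle+\gamma\langle z(\pi),Mf\rangle. \tag{3}$$

A *$\zeta$-planner* for $\mathcal K$ takes a query $(w,c)$ with $\|w\|_2\le1$ and $|c|\le1$. It returns a policy $\pi$ that minimizes $\langle w,z(\pi)\rangle+c\,\xi(\pi)$ within $\zeta$, and a vector $\widehat z$ with $\|\widehat z-z(\pi)\|_2\le\zeta$.

**Lemma 1.** *Let $q$ be a state distribution and $\zeta\in(0,1)$. Suppose we have $\mathrm{poly}(m,H,I,1/\zeta,1/\delta)$ independent transitions with $s\sim q$ and $a\sim\pi_G(\cdot|s)$, and as many independent draws from $\nu_0$. In polynomial time we can construct a set $\mathcal K$ and a procedure such that, with probability at least $1-\delta$, we have $q(\mathcal K^c)\le\zeta$ and the procedure is a $\zeta$-planner on $I$ adaptively chosen queries.*

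**Lemma 2.** *There is $J=O(m\log(2m/\zeta))$ such that $2m(J+1)$ queries to a $\zeta$-planner produce at most $J$ policies with the following property. If $\rho$ is the uniform mixture of $\nu_0$ and their state occupancies, then for every policy $\pi$ and every $f:\mathcal S\to[0,1]$,*

$$(1-\gamma)\,\mathbb E_\pi\sum_{t\le\sigma}\gamma^tf(s_t)\le2m(J+2)\big(\langle\rho,f\rangle+\zeta\big).$$

Both lemmas are proved in Appendix B. Given $\eta\ge1$, set

$$\beta=\frac{e^{-\eta-1}\varepsilon}{2HK^2},\qquad I_1=\Big\lceil\frac{144}{\varepsilon^2}\Big\rceil.$$

Choose $\zeta$ with $4mH^2(J+2)\zeta\le\beta$ and $1/\zeta=\mathrm{poly}(m,H,1/\beta)$.

> **Algorithm 2 (Deployment from a reference policy).** Set $\rho_0=\nu_0$. For $k=1,\dots,K$:
>
> 1. Deploy the following policy. Reach a state drawn from $\rho_{k-1}$, follow $\pi_{\rm ref}$ for a geometric time, then take one action from $\pi_G$ and record that transition. Use separate trajectories in the same batch to record initial states.
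> 2. Apply Lemma 1 with $I=2m(J+1)+I_1$ and failure probability $\delta/K$. This gives $\mathcal K_k$ and a planner.
> 3. Apply Lemma 2 to obtain $\rho_k$.
>
> Pick $w_1\in\mathcal W$. For $j=1,\dots,I_1$, query the last planner at $(w_j,1)$, receive $(\pi^j,\widehat z^j)$, and set
> $$w_{j+1}=\Pi_{\mathcal W}\Big(w_j+\tfrac{2}{3\sqrt{I_1}}\big(\widehat z^j-\widehat\lambda\big)\Big).$$
> Output the uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^{I_1}$.

The deployments have size $N=(mHKe^\eta/(\varepsilon\delta))^{O(1)}$. The expected running time is polynomial in $N$ and $|\mathcal A|$, given a sampler for $\pi_{\rm ref}$ and the Euclidean projection $\Pi_{\mathcal W}$. Once $N$ exceeds a fixed polynomial, we may take $\eta=\Theta(\log N)$.

### 4.2 Theoretical Analysis

**Theorem 2.** *Let Assumption 1 hold and let $\pi_{\rm ref}$ be any stationary policy. With probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all stationary $\pi$,*

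$$\widehat d(\widehat\pi)\le\widehat d(\pi)+2\min\Big\{\frac{D(\pi\|\pi_{\rm ref})}{\eta K},\ \gamma^K\Big\}+3\varepsilon.$$

*The middle term can be dropped if $K>K_0$, where $K_0=O(m\log(2mH/\varepsilon))$.*

The proof is in Appendix C. Taking $\pi=\pi^\circ$ gives our main upper bound.

**Theorem 3.** *Under Assumption 1, for every expert, Algorithm 1 followed by Algorithm 2 satisfies, with probability at least $1-3\delta$,*

$$d_{\mathcal C}(\widehat\pi,\pi_E)\le2\min\Big\{\frac{2H\kappa_n}{\eta K},\ \gamma^K\Big\}+\operatorname{diam}(\mathcal W)\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}+4\varepsilon.$$

*The first term is $\widetilde O\big(mH/(\eta nK)\big)$, and it can be dropped if $K>K_0$.*

The proof is in Appendix D.

## 5 Lower Bounds and Resource Guarantees

In this section $\mathcal W$ is the simplex or the unit ball. A learner is *$\varepsilon$-accurate* if $d_{\mathcal C}(\widehat\pi,\pi_E)\le\varepsilon$ with probability at least $9/10$, for every linear MDP with parameters $(m,H)$ and every expert.

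**Theorem 4.** *Let $m\ge4$ and $\varepsilon\le1/16$. Every $\varepsilon$-accurate learner with $n$ demonstrations and $K$ deployments of size $N$ satisfies*

$$1+8K\log_2(8N)\ \ge\ 2^{-10}\min\Big\{H,\ m,\ \frac{mH}{n\varepsilon}\Big\}.$$

*This holds even with two actions, a known cost, and a deterministic optimal expert.*

The factor $\log N$ matches the role of $\eta$ in Theorem 3. The next result shows that the learner must extract more from the demonstrations than their feature expectations.

**Theorem 5.** *Suppose a learner receives the exact vector $\lambda_E$ in place of demonstrations, and uses $K$ deployments of size $N$. If it is $\frac18$-accurate, then*

$$(K+1)\log(eN)\ \ge\ \frac1{10}\Big\lfloor\min\Big\{\frac H{16},\ \frac{m-3}3\Big\}\Big\rfloor.$$

The proofs are in Appendices E and F.

**Corollary 1 (Optimal trade-off).** *Let $m\ge4$, $|\mathcal A|\ge2$ and $\varepsilon\le1/16$. Let $N$ be a sufficiently large fixed polynomial in $m,H,1/\varepsilon$. Let $n^\star(K,\varepsilon)$ be the least $n$ for which an $\varepsilon$-accurate learner with $K$ deployments exists. There are absolute constants $c,C>0$ such that*

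$$
n^\star(K,\varepsilon)=
\begin{cases}
\widetilde\Theta\Big(\dfrac{mH}{K\varepsilon}+\dfrac1{\varepsilon^2}\Big), & 1\le K\le \dfrac{c\min\{m,H\}}{\log(8N)},\\[3mm]
\Theta(1/\varepsilon^2), & K\ge C\min\{m,H\}\log(mH/\varepsilon).
\end{cases}
$$

Two special cases are verified in Appendix G.

**Remark 1 (Log-linear experts).** Suppose $\pi_E(a|s)\propto e^{\langle\theta_E,\phi(s,a)\rangle}$ with a known polynomial bound on $\|\theta_E\|_2$. Soft-optimal policies for linear costs have this form. Then the upper bounds of Corollary 1 are attained in polynomial time.

**Remark 2 (Whole trajectories).** Call the MDP *layered* if two conditions hold. First, each state whose actions have different features can occur at only one known time $h$. Second, the features of such states at time $h$ span a space of dimension $m_h$, with $\sum_hm_h\le m$. Time-inhomogeneous episodic linear MDPs have this structure. Given $n_E$ whole expert trajectories, Theorems 3 and 4 hold for layered MDPs with $mH/n$ replaced by $m/n_E$, up to logarithmic factors, and $1/\sqrt n$ replaced by $1/\sqrt{n_E}$.

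## 6 Discussion and Outlook

Below the threshold $\min\{m,H\}$, the dimension-dependent part of the imitation error is governed by the product of the numbers of demonstrations and deployments. Cloning followed by feature matching attains the optimal curve. Theorems 4 and 5 show that neither stage suffices alone.

Three questions remain open. We do not know whether Theorem 1 can be achieved in polynomial time for arbitrary experts. We have not optimized the polynomial batch size. Finally, for whole trajectories in an MDP that is not layered, taking one pair per trajectory leaves a factor $H$ between our upper and lower bounds.

## A Proof of Theorem 1

**Step 1: no bettor gains much.** The first-order conditions for $p_t(\cdot|s)$ give, for every action $a$,

$$\sum_\theta Q_t(\theta)\frac{e^{\langle\theta,\phi(s,a)\rangle}}{\sum_{a'}p_t(a'|s)e^{\langle\theta,\phi(s,a')\rangle}}\le\sum_\theta Q_t(\theta).$$

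Since $\pi_t\ge(1-1/n)p_t$, each update multiplies $\sum_\theta Q_t(\theta)$ by at most $(1-1/n)^{-1}$. Hence $\sum_\theta Q_{n+1}(\theta)\le4$. Writing $Y_{t,\theta}=1-\alpha+\alpha r_{t,\theta}(s_t,a_t)$, we obtain

$$\prod_tY_{t,\theta}\le4|\Theta|\qquad\text{for every }\theta\in\Theta.$$

**Step 2: passing to the population.** Let $\mathbb E_t$ denote expectation given the first $t-1$ demonstrations. The product $\prod_t\big(Y_{t,\theta}^{-1}/\mathbb E_tY_{t,\theta}^{-1}\big)$ has mean one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $|\Theta|/\delta$ for every $\theta\in\Theta$. On this event, Step 1 gives

$$\sum_t\mathbb E_t\big[1-Y_{t,\theta}^{-1}\big]\le-\sum_t\log\mathbb E_tY_{t,\theta}^{-1}\le\log\frac{4|\Theta|^2}\delta. \tag{4}$$

We have $0<r_{t,\theta}(s,a)\le1/\pi_t(a|s)\le e^\ell$. For $r\in(0,e^\ell]$, put $y=1-\alpha\log r$, so that $y\ge1-\alpha\ell=2\alpha$. The function $r\mapsto1/y$ has second derivative $\alpha(2\alpha-y)/(r^2y^3)\le0$. It therefore lies below its tangent at $r=1$, which is $1-\alpha+\alpha r$. Rearranging,

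$$\alpha\log r\le1-\frac1{1-\alpha+\alpha r}. \tag{5}$$

Define the gain from tilting by

$$G(\theta)=\langle\theta,\lambda_E\rangle-\sum_s\nu_E(s)\log\sum_a\pi_{\rm ref}(a|s)e^{\langle\theta,\phi(s,a)\rangle}.$$

Concavity of the logarithm gives $G(\theta)\le\frac1n\sum_t\mathbb E_{\mu_E}\log r_{t,\theta}$. In particular, $G\le\ell$ everywhere. For $\theta\in\Theta$, inequalities (4) and (5) give

$$G(\theta)\le\frac{\ell+2}n\log\frac{4|\Theta|^2}\delta.$$

Since $G$ is $2$-Lipschitz, $\kappa:=\max_{\|\theta\|_2\le B}G(\theta)$ is at most $\min\{\ell,\kappa_n\}$.

**Step 3: duality.** Let $\theta^\circ$ attain this maximum, and put $\pi^\circ(a|s)\propto\pi_{\rm ref}(a|s)e^{\langle\theta^\circ,\phi(s,a)\rangle}$. Let $\Phi_\circ$ be the matrix with rows $\sum_a\pi^\circ(a|s)\phi(s,a)$. Then

$$\Delta:=\nabla G(\theta^\circ)=\lambda_E-\Phi_\circ^\top\nu_E.$$

Optimality on the ball implies $\langle\Delta,\theta^\circ\rangle=B\|\Delta\|_2$. Write $\mathrm{KL}(s)=\mathrm{KL}(\pi^\circ(\cdot|s)\|\pi_{\rm ref}(\cdot|s))$. Direct substitution gives $\sum_s\nu_E(s)\mathrm{KL}(s)=G(\theta^\circ)-\langle\Delta,\theta^\circ\rangle$. Thus

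$$\sum_s\nu_E(s)\mathrm{KL}(s)+B\|\Delta\|_2\le\kappa. \tag{6}$$

**Step 4: the flow equations.** Let $v=\nu_{\pi^\circ}-\nu_E$. Then $\lambda_{\pi^\circ}-\lambda_E=\Phi_\circ^\top v-\Delta$, so (1) gives

$$v=\gamma(\Phi_\circ M)^\top v-\gamma M^\top\Delta.$$

The matrix $\Phi_\circ M$ is stochastic, and Assumption 1 gives $\|M^\top\Delta\|_1\le\sqrt m\|\Delta\|_2$. Therefore $\|v\|_1\le\gamma H\sqrt m\|\Delta\|_2\le\varepsilon\kappa/\ell$, by (6). Using $1+\gamma H=H$,

$$\|\lambda_{\pi^\circ}-\lambda_E\|_2\le\|v\|_1+\|\Delta\|_2\le H\sqrt m\,\|\Delta\|_2\le\varepsilon\kappa/\ell\le\varepsilon.$$

Finally, $\mathrm{KL}(s)\le\ell$ because $\pi_{\rm ref}\ge e^{-\ell}$. Hence $D(\pi^\circ\|\pi_{\rm ref})\le H(\kappa+\ell\|v\|_1)\le2H\kappa_n$. ∎

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $\zeta'=\zeta/(4\sqrt m)$, $T_0=\lceil H\log(1/\zeta')\rceil$ and $I_0=(m+1)IT_0$. Split the transitions $(s_i,a_i,s_i')$ into $I_0$ batches of size $N_0$. Write $\phi_i=\phi(s_i,a_i)$. For each batch $b$, define

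$$\Lambda_b=\mathrm{Id}+\sum_{i\in b}\phi_i\phi_i^\top,\qquad \widehat M_bV=\Lambda_b^{-1}\sum_{i\in b}\phi_iV(s_i').$$

With $\tau=\zeta'\delta/(6\sqrt mHI_0)$, let

$$\mathcal K=\big\{s:\ \|\phi(s,a)\|_{\Lambda_b^{-1}}\le\tau\text{ for all }a\text{ and }b\big\}.$$

*Mass of unknown states.* Let $\phi$ be the feature of a fresh sample. Since $\|\phi\|_{\Lambda_b^{-1}}\le1$, the Sherman–Morrison formula gives $\|\phi\|^2_{\Lambda_b^{-1}}\le2\|\phi\|^2_{(\Lambda_b+\phi\phi^\top)^{-1}}$. By exchangeability, the right side has expectation at most $2m/N_0$. Using (2),

$$\mathbb E\,q(\mathcal K^c)\le\frac{4m^2I_0}{N_0\tau^2}.$$

A polynomial $N_0$ therefore ensures $q(\mathcal K^c)\le\zeta$ with probability at least $1-\delta/3$.

*Regression error.* Each batch will be used once, on a function $V:\mathcal S\to[-1,1]$ that does not depend on that batch's next states. Condition on all sampled state-action pairs and on the data used earlier. The variables $\epsilon_i=V(s_i')-\langle\phi_i,MV\rangle$ are then independent and centered, with variance at most one. Moreover,

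$$\widehat M_bV-MV=\Lambda_b^{-1}\Big(\sum_{i\in b}\phi_i\epsilon_i-MV\Big).$$

Since $\sum_{i\in b}\|\phi_i\|^2_{\Lambda_b^{-1}}\le m$, we obtain $\mathbb E\|\widehat M_bV-MV\|_{\Lambda_b}\le2\sqrt m$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ every regression satisfies

$$|\langle\phi(s,a),\widehat M_bV-MV\rangle|\le\zeta'/H\qquad\text{for all }s\in\mathcal K,\ a\in\mathcal A. \tag{7}$$

*Planning.* Given $(w,c)$, set $V_{T_0}=0$. For $t=T_0-1,\dots,0$, take a new batch $b$. Put $V_t=c$ outside $\mathcal K$, and on $\mathcal K$ put

$$V_t(s)=\operatorname{clip}_{[-1,1]}\min_a\big\langle\phi(s,a),\,(1-\gamma)w+\gamma\widehat M_bV_{t+1}\big\rangle.$$

Return the policy $\pi$ that takes the minimizing action at each time $t<T_0$ and acts arbitrarily otherwise.

All true values of the stopped problem lie in $[-1,1]$, so clipping does not increase errors. By (7) and backward induction, $V_0$ is uniformly within $\zeta'+\gamma^{T_0}\le2\zeta'$ of both the optimal value and the value of $\pi$. Hence $\pi$ is $4\zeta'$-optimal, and $4\zeta'\le\zeta$.

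To estimate coordinate $i$ of $z(\pi)$, repeat the recursion with new batches and $(w,c)=(e_i,0)$, using the actions of $\pi$ in place of the minimum. Average the resulting $V_0$ over fresh initial states. By Hoeffding's inequality, polynomially many initial states make all these averages $\zeta'$-accurate with probability at least $1-\delta/3$. Each coordinate then has error at most $3\zeta'$, so $\|\widehat z-z(\pi)\|_2\le\zeta$. ∎

**Proof of Lemma 2.** Start with $A=4\zeta^2\mathrm{Id}$. Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $A$, with eigenvalues $a_1,\dots,a_m$. Query the planner at all $(\pm v_i,0)$. If some answer has $\|\widehat z\|_{A^{-1}}>1$, keep its policy, add $\widehat z\widehat z^\top$ to $A$, and repeat. Otherwise stop.

Each addition at least doubles $\det A$, and $\|\widehat z\|_2\le2$. After $j$ additions we therefore have $2^j\le(1+j/\zeta^2)^m$. This bounds $j$ by some $J=O(m\log(2m/\zeta))$.

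At termination, every policy $\pi$ satisfies $|\langle v_i,z(\pi)\rangle|\le\sqrt{a_i}+2\zeta\le2\sqrt{a_i}$ for all $i$. Hence $\|z(\pi)\|_{A^{-1}}\le2\sqrt m$.

Let $\pi_j$ be the kept policies and put $\theta=Mf$. By (3), $0\le\gamma\langle z(\pi_j),\theta\rangle\le\langle\nu_{\pi_j},f\rangle$. Consequently,

$$\gamma\|\theta\|_A\le\gamma\Big(2\zeta\|\theta\|_2+\sum_j|\langle\widehat z_j,\theta\rangle|\Big)\le(J+2)\sqrt m\,\zeta+\sum_j\langle\nu_{\pi_j},f\rangle.$$

By Cauchy–Schwarz, the right side of (3) is at most $2\sqrt m(J+1)\langle\rho,f\rangle+2m(J+2)\zeta$, which proves the claim. ∎

## C Proof of Theorem 2

Work on the event that all $K$ applications of Lemma 1 succeed, and fix their outputs. Let $\sigma_k,z_k,\xi_k$ correspond to $\mathcal K_k$, and put $\sigma_0=0$. Fix a stationary policy $\pi$.

Probabilities below refer to a new trajectory of $\pi$ together with an independent lifetime $T$ satisfying $\mathbb P[T>t]=\gamma^t$. Thus $\xi_k(\pi)=\mathbb P[\sigma_k<T]$.

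**Step 1: the reference rarely crosses a new region.** Let $g_k(s)$ be the expectation of $\gamma^{\sigma_k}$ when $\pi_{\rm ref}$ is started at $s$. Let $q_k$ be the law of the state recorded in deployment $k$. Since $\gamma^{\sigma_k}\le\sum_t\gamma^t\mathbf 1\{s_t\notin\mathcal K_k\}$,

$$\langle\rho_{k-1},g_k\rangle\le Hq_k(\mathcal K_k^c)\le H\zeta.$$

Lemma 2 then gives

$$\mathbb E\sum_{t\le\sigma_{k-1}}\gamma^tg_k(s_t)\le4mH^2(J+2)\zeta\le\beta. \tag{8}$$

For $k=1$ this follows directly from $\rho_0=\nu_0$.

Because $g_k=1$ outside $\mathcal K_k$, inequality (8) implies $\mathbb P[\sigma_k\le\sigma_{k-1},\,\sigma_k<T]\le\beta$. So, outside one event of probability at most $K\beta$, for every $k$ the condition $\sigma_k<T$ implies

$$E_k:=\{\sigma_0<\sigma_1<\dots<\sigma_k<T\}.$$

Put $p_k=\mathbb P[E_k]$, which is nonincreasing in $k$. We have shown that

$$\xi_K(\pi)\le p_K+K\beta,\qquad \mathbb P[\sigma_k\le\sigma_i,\ \sigma_k<T]\le K\beta\quad(i<k). \tag{9}$$

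Note that $K\beta\le\varepsilon/2$. If $p_K\le\varepsilon/2$, then $\xi_K(\pi)\le\varepsilon$. In Steps 2 and 3 we assume $p_K>\varepsilon/2$.

**Step 2: each crossing costs relative entropy.** On $E_K$ we have $T>K$, so $p_K\le\gamma^K$.

Now suppose $D(\pi\|\pi_{\rm ref})<\infty$. On $E_{k-1}$, let $\mathcal T_k=\{t:\sigma_{k-1}\le t<\min(\sigma_k,T)\}$. Otherwise let $\mathcal T_k$ be empty. These sets are disjoint for different $k$, and membership of $t$ is determined before $a_t$ is drawn. Define

$$Z_k=\prod_{t\in\mathcal T_k}\frac{\pi_{\rm ref}(a_t|s_t)}{\pi(a_t|s_t)}.$$

Disjointness and nonnegativity of relative entropy give

$$\sum_k\mathbb E[-\log Z_k]=\sum_k\mathbb E\sum_{t\in\mathcal T_k}\mathrm{KL}\big(\pi(\cdot|s_t)\|\pi_{\rm ref}(\cdot|s_t)\big)\le D(\pi\|\pi_{\rm ref}).$$

The variable $Z_k$ is the likelihood ratio of the process that follows $\pi_{\rm ref}$ on $\mathcal T_k$ and $\pi$ elsewhere. Hence $\mathbb EZ_k\le1$. By the Markov property, the memorylessness of $T$, and (8),

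$$\mathbb E[Z_k\mathbf 1_{E_k}]\le\mathbb E\big[\mathbf 1_{E_{k-1}}\,g_k(s_{\sigma_{k-1}})\big]\le\beta.$$

Apply Jensen's inequality separately on $E_k$ and on its complement:

$$\mathbb E[-\log Z_k]\ge p_k\log\frac{p_k}\beta+(1-p_k)\log(1-p_k)\ge p_k\log\frac{p_k}{e\beta}\ge\eta\,p_K.$$

The last step uses $p_k\ge p_K>\varepsilon/2$. Summing over $k$ yields $p_K\le D(\pi\|\pi_{\rm ref})/(\eta K)$.

**Step 3: the dimension limits the number of crossings.** Let $f_k$ be the indicator of $\mathcal K_k^c$, and put

$$u_k=\big(1-\gamma,\ \gamma z_k(\pi)\big),\qquad v_k=\big(\langle\nu_0,f_k\rangle,\ Mf_k\big).$$

Then $\|u_k\|_2\le1$ and $\|v_k\|_2^2\le m+1$. By (3), $\langle u_k,v_k\rangle=\xi_k(\pi)/H>\varepsilon/(2H)$. For $i<k$, equations (3) and (9) give

$$0\le\langle u_i,v_k\rangle\le\mathbb E\big[\gamma^{\sigma_k}\mathbf 1\{\sigma_k\le\sigma_i\}\big]\le K\beta.$$

Set $a=\varepsilon^2/(8H^2(m+1))$ and $A_k=a\,\mathrm{Id}+\sum_{i<k}u_iu_i^\top$. Then

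$$\|v_k\|^2_{A_k}\le\frac{\varepsilon^2}{8H^2}+K^3\beta^2\le\frac{\varepsilon^2}{4H^2}.$$

Cauchy–Schwarz gives $\|u_k\|_{A_k^{-1}}\ge1$, so the determinant at least doubles at every step. Thus $2^K\le(1+K/a)^{m+1}$, which forces $K\le K_0=O(m\log(2mH/\varepsilon))$.

Combining the cases, we always have

$$\xi_K(\pi)\le\varepsilon+\min\Big\{\frac{D(\pi\|\pi_{\rm ref})}{\eta K},\ \gamma^K\Big\}\mathbf 1\{K\le K_0\}. \tag{10}$$

**Step 4: feature matching in the known region.** The set $\mathcal W$ has diameter at most $2$, and $\|\widehat z^j-\widehat\lambda\|_2\le3$. Projected gradient ascent [22] with the chosen step size therefore has average regret at most $6/\sqrt{I_1}\le\varepsilon/2$. For every $w\in\mathcal W$,

$$
\begin{aligned}
\langle w,\lambda_{\widehat\pi}-\widehat\lambda\rangle
&\le\frac1{I_1}\sum_j\big[\langle w,z_K(\pi^j)-\widehat\lambda\rangle+\xi_K(\pi^j)\big]\\
&\le\frac1{I_1}\sum_j\big[\langle w_j,z_K(\pi^j)-\widehat\lambda\rangle+\xi_K(\pi^j)\big]+2\zeta+\frac\varepsilon2\\
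&\le\frac1{I_1}\sum_j\big[\langle w_j,z_K(\pi)-\widehat\lambda\rangle+\xi_K(\pi)\big]+3\zeta+\frac\varepsilon2\\
&\le\widehat d(\pi)+2\xi_K(\pi)+\varepsilon.
\end{aligned}
$$

The third line uses the planner's guarantee, and the last uses $\zeta\le\varepsilon/6$. Substituting (10) completes the proof. ∎

## D Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** By Theorem 1, $\widehat d(\pi^\circ)\le\max_w\langle w,\lambda_E-\widehat\lambda\rangle+\varepsilon$. Also,

$$d_{\mathcal C}(\widehat\pi,\pi_E)\le\widehat d(\widehat\pi)+\max_w\langle w,\widehat\lambda-\lambda_E\rangle.$$

The two maxima sum to at most $\operatorname{diam}(\mathcal W)\|\widehat\lambda-\lambda_E\|_2$. This norm has mean at most $1/\sqrt n$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{2\log(1/\delta)/n}$ with probability at most $\delta$. Now apply Theorem 2 with $\pi=\pi^\circ$, conditionally on the demonstrations. ∎

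**Proof of Corollary 1.** The upper bounds follow from Theorem 3 with $\eta=1$, $\delta=1/30$, and $\varepsilon$ divided by a constant. In the second range, use only $O(\min\{m,H\}\log(mH/\varepsilon))$ of the deployments.

In the first range, a small enough $c$ forces the minimum in Theorem 4 to be its third term. Hence $n=\Omega\big(mH/(K\varepsilon\log(8N))\big)$.

For the bound $n=\Omega(1/\varepsilon^2)$, take one state and two actions with features $e_1,e_2$. Deployments reveal nothing about the expert. Error at most $\varepsilon$ then requires estimating the expert's Bernoulli parameter within $\varepsilon$. ∎

## E Proof of Theorem 4

Set

$$p=16\varepsilon,\qquad R=\max\Big\{1,\Big\lceil\frac{8np}H\Big\rceil\Big\},\qquad L=\Big\lfloor\min\Big\{\frac H2,\frac{m-2}{2R}\Big\}\Big\rfloor.$$

Since $R\le2\max\{1,128n\varepsilon/H\}$, we have $L+1>2^{-10}\min\{H,m,mH/(n\varepsilon)\}$. It suffices to show that no learner is $\varepsilon$-accurate when $L\ge1$ and $8K\log_2(8N)\le L$.

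**The instance.** There are $R$ locks, each with states $x_{j,1},\dots,x_{j,L}$, and two absorbing states called good and bad. Draw independent uniform bits $b_{j,l}$. At $x_{j,l}$, action $b_{j,l}$ leads to $x_{j,l+1}$, where $x_{j,L+1}$ means good. The other action leads to bad. The initial distribution puts mass $p/R$ on each $x_{j,1}$ and the rest on good.

Give one feature coordinate to each lock state-action pair and one to each absorbing state. This uses $2RL+2\le m$ coordinates, and the features do not depend on the bits. The cost is the indicator of bad. The expert always plays the correct bit and has cost zero.

**Few bits are revealed.** Reveal $b_{j,l}$ to the learner whenever $x_{j,l}$ appears in a demonstration or in a completed deployment. Given all observations, the hidden bits remain independent and uniform.

We have $\nu_E(x_{j,l})\le p/(RH)$. The demonstrations therefore reveal at most $nLp/(RH)\le L/8$ bits of lock $j$ in expectation.

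To reveal at least $g+1$ new bits of lock $j$, some trajectory in a deployment must pass the first $g$ hidden levels of that lock. Each trajectory does so with conditional probability at most $2^{-g}$. The expected number of new bits is thus at most

$$\sum_{g\ge0}\min\{1,N2^{-g}\}\le\log_2(8N).$$

In total, at most $L/4$ bits of lock $j$ are revealed in expectation. By Markov's inequality, some bit of this lock remains hidden with probability at least $3/4$.

**The error.** Given that a bit remains hidden, the output policy started in that lock fails with probability at least $1/2$, averaged over the hidden bits. Failure incurs normalized cost at least $\gamma^L\ge1-L/H\ge1/2$.

The cost $X$ of the output therefore satisfies $\mathbb EX\ge3p/16=3\varepsilon$, while $X\le p=16\varepsilon$ always. Hence $\mathbb P[X>\varepsilon]\ge2/15>1/10$. The same holds for some fixed choice of bits, and $d_{\mathcal C}(\widehat\pi,\pi_E)\ge X$. ∎

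## F Proof of Theorem 5

Let $L=\lfloor\min\{H/16,(m-3)/3\}\rfloor$, and assume $L\ge1$. Then $\gamma^{2L+1}\ge13/16$. We construct a lock that the expert traverses forward and then, with probability $1/2$, backward. The two passages cancel each other's information in $\lambda_E$.

**The instance.** For each $l\le L$, take three coordinate vectors $e_{l,0},e_{l,1},f_l$ and three states $x_l,y_{l,0},y_{l,1}$. Put $p_l=\frac12\gamma^{2(L+1-l)}\ge13/32$, and define

$$\phi(x_l,a)=p_le_{l,a}+(1-p_l)f_l,\qquad \phi(y_{l,i},a)=e_{l,i}\qquad(a,i\in\{0,1\}).$$

Three more states, namely $x_{L+1}$, good and bad, each have their own coordinate. This uses $3L+3\le m$ coordinates.

Draw independent uniform bits $b_l$, and define the rows of $M$ as follows.

- Coordinates $f_l$ and $e_{l,b_l}$ lead to $x_{l+1}$.
- Coordinate $e_{l,1-b_l}$ leads to $y_{l-1,1-b_{l-1}}$ if $l>1$, and to bad if $l=1$.
- The coordinate of $x_{L+1}$ leads to good or to $y_{L,1-b_L}$, with probability $1/2$ each.
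- Good and bad are absorbing.

The initial state is $x_1$ and the cost is the indicator of bad. The expert plays $b_l$ at $x_l$.

**The vector $\lambda_E$ reveals nothing.** The expert visits $x_l$ at time $l-1$. With probability $1/2$, it also visits $y_{l,1-b_l}$ at time $2L+1-l$. The coordinates $e_{l,b_l}$ and $e_{l,1-b_l}$ of $\lambda_E$ are therefore

$$(1-\gamma)\gamma^{l-1}p_l\qquad\text{and}\qquad\tfrac12(1-\gamma)\gamma^{2L+1-l},$$

which are equal. The other coordinates do not depend on the bits either.

**Counting deployments.** Let $q$ be the probability that the output policy reaches $x_{L+1}$. Every trajectory is absorbed by time $2L+1$, so the output's excess cost is at least $\gamma^{2L+1}(1-q)/2\ge13(1-q)/32$. Error at most $1/8$ thus requires $q>2/3$. An accurate learner has $\mathbb Eq\ge0.6$.

Treat one trajectory of the output as an additional deployment. After each deployment, reveal $b_l$ for every $x_l$ visited so far. The likelihood of the observed trajectories depends only on the revealed bits, so the hidden bits remain independent and uniform.

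A trajectory passes a hidden level with conditional probability $1-p_l/2<4/5$. The expected number of bits revealed by one deployment is therefore at most

$$\sum_{g\ge0}\min\{1,N(4/5)^g\}\le6\log(eN).$$

Reaching $x_{L+1}$ reveals all $L$ bits. Markov's inequality gives $0.6\le6(K+1)\log(eN)/L$. ∎

## G Proofs of Remarks 1 and 2

**Remark 1.** We use the Bayesian mixture for logistic regression [23]. Let $\|\theta_E\|_2\le B_E$ with $B_E\ge1$, and take the uniform prior on this ball. Let $\pi_t$ be the posterior predictive policy after $t-1$ demonstrations, and let $\pi_{\rm ref}=\frac1n\sum_t\pi_t$.

Shrink the ball toward $\theta_E$ by the factor $1/(B_En)$. The resulting set has prior mass $(B_En)^{-m}$ and lies within distance $2/n$ of $\theta_E$. Each log-likelihood is $2$-Lipschitz, so the mixture's cumulative excess log loss is at most $m\log(B_En)+4$. Taking expectations and using convexity of relative entropy,

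$$\mathbb E\,D(\pi_E\|\pi_{\rm ref})\le\frac Hn\big(m\log(B_En)+4\big).$$

Apply Markov's inequality, and then Theorem 2 with $\pi=\pi_E$ as in Appendix D.

Sampling an action from $\pi_{\rm ref}$ requires one draw from a posterior. These posteriors are log-concave on a ball, with $2n$-Lipschitz log-densities. They can be sampled within any inverse-polynomial total variation error in polynomial time [24]. Algorithm 2 makes polynomially many draws in expectation. By coupling, the approximate sampler changes its failure probability by an arbitrarily small constant.

**Remark 2.** For each layer with $m_h\ge1$, the pairs $(s_h,a_h)$ from the $n_E$ trajectories are independent and identically distributed. Run Algorithm 1 on them, restricting $\theta$ to that layer's $m_h$-dimensional space and using failure probability $\delta/m$. States whose actions all have the same feature contribute zero to $G$, to $\Delta$ and to the relative entropy.

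Steps 1–3 of Appendix A give (6) for each layer, with right side at most $\min\{\ell,\widetilde O(m_h/n_E)\}$. Average these inequalities with weights $(1-\gamma)\gamma^h$. This gives (6) for $\nu_E$, with $\kappa\le\min\{\ell,\widetilde O(m/(Hn_E))\}$. Step 4 is unchanged. Estimating $\lambda_E$ from one geometric-time pair per trajectory completes the upper bound.

For the lower bound, the instance in Appendix E is layered. Whole trajectories reveal at most $n_ELp/R$ bits of each lock in expectation, so that proof applies with $n=Hn_E$. ∎
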